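# An Order Barrier for Reusing the Jacobian in Regularized Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized policy iteration (RPI) is Newton's method for the smoothed Bellman equation, and it converges from every initial point. Li et al. raised its local order from two to three by using each Jacobian factorization twice, obtaining an algorithm called T-RPI. We ask whether a factorization can be reused without losing global convergence. For multipoint formulas with fixed coefficients and one factorization per step, we prove that it cannot: RPI is the only superlinear method of this class that converges on every regularized Markov decision process. Every other member oscillates forever on an open set of problems and initial points. This holds for every regularizer, even if any fixed number of RPI steps is inserted between the accelerated steps. T-RPI itself can have a spurious fixed point exactly when the discount factor exceeds $1/2$. Finally, one extra Bellman backup and a componentwise maximum remove the obstruction. The resulting algorithm converges monotonically from every initial point and has order $\ell+1$ with one factorization and $\ell$ linear solves.

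## I. Introduction

Policy iteration is Newton's method for the Bellman equation of a Markov decision process (MDP) [1]. In a regularized MDP, a strongly convex penalty makes this equation smooth [2], and RPI coincides with the classical Newton iteration [3]. RPI therefore has two guarantees. It converges globally at rate $\gamma$, the discount factor [2], and it converges quadratically near the solution [3]–[5].

The expensive part of a Newton step is the factorization of the Jacobian. Numerical analysis offers many formulas that reuse one factorization to reach a higher order [6]–[8]. Li et al. [3] brought this idea to regularized MDPs with third-order regularized policy iteration (T-RPI). Their convergence theorem is local, while their timing experiments start from the zero vector. This raises a question: does T-RPI, or any other formula of its kind, keep the global convergence of RPI?

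There is reason to expect so. RPI converges globally because the Bellman residual is convex and its negated Jacobian is an M-matrix. For M-matrix Riccati equations, the monotone convergence of Newton's method does extend to the higher-order methods that reuse the Jacobian [9]. We show that the Bellman equation behaves differently. Our contributions are the following.

- We prove that T-RPI can have a fixed point other than the optimal value if and only if $\gamma>1/2$ (Theorem 1). It can also fail from the zero vector with the regularizer, temperature, discount factor and reward range used in [3] (Section VI).

- Our main result is that no choice of coefficients avoids failure (Theorem 2). It covers any number of stages, Jacobian-vector products at the stages, and any periodic schedule of such steps. The proof builds a scalar equation on which the reused Jacobian amplifies a unit disturbance, and then makes the disturbance travel around a ring of states.

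- We give a nonlinear correction that restores monotone global convergence at every order (Theorem 3). It needs no line search and no additional linear solve.

## II. Preliminaries

### A. Regularized Markov Decision Processes

Consider an MDP with $n$ states, $m$ actions, rewards $r\in\mathbb R^{nm}$, transition matrix $P\in\mathbb R^{nm\times n}$ and discount factor $\gamma\in(0,1)$. A *regularizer* is a continuous function $\Omega$ on the simplex $\Delta_m$ that is $\mu$-strongly convex with respect to $\|\cdot\|_1$. For $\lambda>0$, let

$$
{\max}_\Omega(x)=\max_{p\in\Delta_m}\{\langle p,x\rangle-\lambda\Omega(p)\}.
$$

This function is convex and differentiable. Its gradient is the maximizing $p$, and

$$
\|\nabla{\max}_\Omega(x)-\nabla{\max}_\Omega(x')\|_1\le \frac{\|x-x'\|_\infty}{\lambda\mu}. \tag{1}
$$

For $q\in\mathbb R^{nm}$, define

$$
f_\Omega(q)(s)={\max}_\Omega(q(s,\cdot)),\qquad B(q)=r+\gamma Pf_\Omega(q),\qquad F(q)=B(q)-q .
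$$

We use the following standard facts [2], [3]. The operator $B$ is monotone and componentwise convex, satisfies $B(q+t\mathbf 1)=B(q)+\gamma t\mathbf 1$, and has a unique fixed point $q_*$. The Jacobian is $F'(q)=\gamma P\nabla f_\Omega(q)-I$, and $-(1-\gamma)F'(q)^{-1}$ is a stochastic matrix. One step of RPI is the Newton step

$$
\mathcal N(q)=q-F'(q)^{-1}F(q),
$$

which returns the regularized action value of the greedy policy $\nabla f_\Omega(q)$. Convexity gives $F(\mathcal N(q))\ge0$ for all $q$. Moreover,

$$
F(q)\ge0\ \Rightarrow\ q\le B(q)\le\mathcal N(q)\le q_*,\qquad\quad F(q)\le0\ \Rightarrow\ q\ge q_*. \tag{2}
$$

We write $\operatorname{sp}(x)=\max x-\min x$ and $\beta=\gamma/(1-\gamma)$.

### B. Frozen-Jacobian Methods

**Definition 1 (frozen-Jacobian step).** A *step with $\ell\ge1$ stages* starts from $y_0=q$, sets $J=F'(q)$, and computes

$$
y_i=q+\sum_{j<i}c_{ij}(M_1,\dots,M_{i-1})\,d_j,\qquad i=1,\dots,\ell, \tag{3}
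$$

where $d_j=J^{-1}F(y_j)$ and $M_j=J^{-1}F'(y_j)$. The $c_{ij}$ are real polynomials in noncommuting variables and do not depend on the problem. The points $y_0,\dots,y_{\ell-1}$ are the *queries*, and $y_\ell$ is the *output*.

On a scalar equation, $y_i=q+p_i$, where $p_0=0$ and $p_i$ is an ordinary polynomial in $d_0,d_1,M_1,\dots,d_{i-1},M_{i-1}$. We require two properties.

1. *Exactness.* On the scalar function $F(y)=y$, the output is $0$.
2. *Irredundancy.* The polynomials $p_0,\dots,p_{\ell-1}$ are distinct, and $p_\ell$ involves $d_{\ell-1}$ or $M_{\ell-1}$.

Every formula of superlinear order is exact. If the $c_{ij}$ are constants, irredundancy can always be arranged by merging repeated queries and deleting unused final ones. In general, it excludes only stages that matter solely through commutators of the $M_j$.

The only one-stage step is RPI. Steps with more stages include the following.

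- Shamanskii's steps [7] are $y_{i+1}=y_i-d_i$. The case $\ell=2$ is T-RPI.
- Traub's third-order family [6] is $y_1=q-\theta d_0$ and $y_2=q-\theta^{-2}\big((\theta^2+\theta-1)d_0+d_1\big)$, with $\theta\ne0$.
- A fourth-order Jarratt-type step [8] is $y_1=q-\frac23d_0$ and $y_2=q-\big(\frac{23}8I-3M_1+\frac98M_1^2\big)d_0$.

**Definition 2 (frozen-Jacobian method).** A *method* is a finite list of steps, repeated cyclically. One pass through the list is a *round*. The *iterates* are the outputs of the successive steps, and a *run* is the sequence of all queries and outputs.

## III. Global Behavior of T-RPI

We construct our examples at $\lambda=0$, where ${\max}_\Omega$ is the ordinary maximum. Call $q$ *regular* if every $q(s,\cdot)$ has a unique maximizer. Near a regular point the unregularized residual $F_0$ is affine, so (3) makes sense. The following lemma transfers such examples to every regularizer.

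**Lemma 1 (persistence under smoothing).** Fix an MDP and a regularizer, and let $\Phi$ be a finite composition of steps. Suppose that, at $\lambda=0$, the run from $q^\circ$ has only regular queries and $\Phi\equiv q^\circ$ near $q^\circ$. Then for every $\rho>0$ there is a closed ball $U$ centered at $q^\circ$ such that, for all sufficiently small $\lambda>0$:

1. $\Phi$ maps $U$ into its interior;
2. every query of a run from $U$ is at distance less than $\rho$ from the corresponding query of the unregularized run from $q^\circ$.

Both conclusions persist under small perturbations of $r$ and $P$.

*Proof.* Decrease $\rho$ so that the closed $\rho$-balls around the reference queries contain only regular points. Choose $U$ so that, at $\lambda=0$, all runs from $U$ stay within $\rho/2$ of the reference run and end at $q^\circ$.

As $\lambda\to0$, ${\max}_\Omega$ converges uniformly to $\max$. If the largest entry of $x$ exceeds the others by at least $t>0$, then $\nabla{\max}_\Omega(x)$ puts mass at most $\lambda(\max\Omega-\min\Omega)/t$ on the other entries. Thus $F\to F_0$ and $F'\to F_0'$ uniformly on the $\rho$-balls. Since $\|F'(q)^{-1}\|_\infty\le1/(1-\gamma)$, induction over the queries shows that the runs converge uniformly on $U$. This gives both conclusions. Persistence follows from continuity in $(r,P,q)$ and compactness of $U$. ∎

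Multiplying $r$, $q$ and $\lambda$ by one positive constant multiplies the whole run by that constant. An example for small $\lambda$ therefore gives an example for every $\lambda>0$.

**Theorem 1 (spurious fixed points of T-RPI).** For every regularizer and every $\lambda>0$, the following hold.

1. If $\gamma\le0.445$, T-RPI converges to $q_*$ from every initial point.
2. If $\gamma\le1/2$, the only fixed point of T-RPI is $q_*$.
3. If $\gamma>1/2$, there is a deterministic MDP with two states and two actions on which T-RPI maps a closed ball $U\not\ni q_*$ into its interior. In particular, $U$ contains a spurious fixed point.

*Proof.* Write $\Pi=\nabla f_\Omega(q)$, $A=\gamma P\Pi$ and $\bar q=\mathcal N(q)$. The output of T-RPI is

$$
q^+=\bar q+(I-A)^{-1}F(\bar q)=B(\bar q)+A(I-A)^{-1}F(\bar q). \tag{4}
$$

1) Let $e=q-q_*$ and $u=\beta\operatorname{sp}(e)$. We have

$$
(I-A)(q_*-\bar q)=q_*-B(q)+Ae\le\gamma\operatorname{sp}(e)\mathbf 1,
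$$

so $0\le q_*-\bar q\le u\mathbf 1$. It follows that $0\le F(\bar q)\le u\mathbf 1$ and $q_*-\gamma u\mathbf 1\le B(\bar q)\le q_*$. By (4), the entries of $q^+-q_*$ lie in $[-\gamma u,\beta u]$. Hence

$$
\operatorname{sp}(q^+-q_*)\le\beta(\beta+\gamma)\operatorname{sp}(e),\qquad \|q^+-q_*\|_\infty\le\beta^2\operatorname{sp}(e).
$$

For $\gamma\le0.445$ we have $\beta(\beta+\gamma)<1$, which gives convergence.

2) Let $\bar\Pi=\nabla f_\Omega(\bar q)$ and define the nonnegative vectors

$$
g=f_\Omega(\bar q)-f_\Omega(q)-\Pi(\bar q-q),\qquad \bar g=f_\Omega(q)-f_\Omega(\bar q)-\bar\Pi(q-\bar q). \tag{5}
$$

Then $F(\bar q)=\gamma Pg$ and $g+\bar g=(\Pi-\bar\Pi)(q-\bar q)$. If $q^+=q$, then (4) gives $0\le q-\bar q\le\beta\|g\|_\infty\mathbf 1$. At a state $s$ that maximizes $g$, we obtain

$$
g(s)+\bar g(s)\le\beta g(s)\le g(s),
$$

so $\bar g(s)=0$. The tangent plane of ${\max}_\Omega$ at $\bar q(s,\cdot)$ therefore also supports it at $q(s,\cdot)$. By differentiability the two gradients agree, so $g(s)=0$. Thus $g=0$ and $q=\bar q=q_*$.

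3) At state $s$, the action *wait* stays at $s$ with reward $0$, and the action *collect* moves to state $z$ with reward $1$. At $z$, both actions stay, with rewards $0$ and $-1$.

Take $\lambda=0$, and let $q$ strictly prefer *wait* at $s$ and the first action at $z$. Then $\bar q(s,\cdot)=(0,1)$ and $\bar q(z,\cdot)=(0,-1)$. The residual $F_0(\bar q)$ equals $\gamma$ at $(s,\textit{wait})$ and vanishes elsewhere. So the output is the point $q^\circ$ with

$$
q^\circ(s,\cdot)=(\beta,1),\qquad q^\circ(z,\cdot)=(0,-1).
$$

Since $\beta>1$, this point has the same preferences as $q$, and Lemma 1 applies. For small $\rho$, the two queries of every run from $U$ differ, so $q_*\notin U$. Brouwer's theorem gives a fixed point in $U$. ∎

**Remark 1.** The old Jacobian credits the gain from collecting at every future time spent waiting, although that gain is available only once. Waiting then looks better than collecting. Theorem 1 leaves open whether T-RPI can fail without a spurious fixed point when $0.445<\gamma\le1/2$.

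## IV. Order Barrier

The example above depends on the coefficients of T-RPI. We now fix an arbitrary method in which some step has at least two stages. The orbit we construct is periodic, so we rotate the list and assume that this step comes first. The original starting phase is recovered in the proof of Theorem 2.

### A. Construction of a Scalar Pulse

We build a scalar function while the method runs, in the manner of a resisting oracle [10]. Two lemmas are needed. The first prevents cancellation among the stages.

**Lemma 2 (online avoidance of zeros).** Let $\mathcal P$ be a finite family of nonzero real polynomials of degree at most $D$ in $z_1,\dots,z_\nu$. Let $a_p\prod_jz_j^{e_j(p)}$ be the leading term of $p$ in the lexicographic order with $z_\nu$ most significant. Suppose that each $z_j$ must be chosen from an interval $I_j$ of finite positive length, which is revealed after $z_1,\dots,z_{j-1}$ are chosen. There is a rule of choice such that every $p\in\mathcal P$ satisfies

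$$
|p(z)|\ge c\,|a_p|\prod_j|I_j|^{e_j(p)},\qquad c=(2D|\mathcal P|+2)^{-D},
$$

as soon as the variables occurring in $p$ have been chosen.

*Proof.* Put $b=2D|\mathcal P|+2$. We prove the stronger bound $|a_p|\prod_j(|I_j|/b)^{e_j(p)}$ by induction on $\nu$. The case $\nu=0$ is trivial.

View each $p$ as a polynomial in $z_\nu$, and choose $z_1,\dots,z_{\nu-1}$ by the rule for the family of leading coefficients. The resulting univariate polynomials have at most $D|\mathcal P|$ complex roots in total. Some point of $I_\nu$ is at distance at least $|I_\nu|/b$ from all of them. Choose this point and factor each polynomial. ∎

The second lemma shows that convexity leaves room for these choices. Let $\phi$ be convex and piecewise linear on $[0,\infty)$. Suppose we are given a finite set of positive *nodes* containing all its kinks, and a *reported slope* $\sigma(t)$ at each node $t$. We say that these data have *margin* $\omega>0$ if

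$$
\phi'(t-)+\omega\le\sigma(t)\le\phi'(t+)-\omega\qquad\text{at every node } t.
$$

**Lemma 3 (insertion of a node).** Let the margin be $\omega$, and let $y$ lie to the right of the smallest node, at distance $\Delta>0$ from the set of nodes. There are intervals of lengths $\omega\Delta/4$ and $\omega/12$ such that $y$ can be made a node with any value in the first and any reported slope in the second. The new data have margin $\omega/12$. The values and reported slopes at old nodes, the function to the left of the smallest node, and the slope at infinity are unchanged.

*Proof.* Lower the value at $y$ by any amount in $[\omega\Delta/4,\omega\Delta/2]$, and interpolate linearly to the neighboring nodes. If there is no node to the right, translate the ray beyond $y$. The adjacent slopes change by at most $\omega/2$, so the old nodes keep margin $\omega/2$.

Let $s$ be the old slope at $y$. The new one-sided slopes at $y$ enclose $[s-\omega/4,s]$ if the nearest node is on the left, and $[s,s+\omega/4]$ otherwise. Take the reported slope from the middle third of this interval. ∎

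**Proposition 1 (scalar pulse).** There are $K\ge1$, $X\in\mathbb R$, an integer $R\ge3$, and functions $\phi,\sigma:\mathbb R\to\mathbb R$ with the following properties.

1. The function $\phi$ is continuous and piecewise linear, convex on $[0,\infty)$, concave on $(-\infty,0]$, and equal to $Ky$ near $0$. Its slopes lie in $[K,2K]$, and $\sigma(y)$ lies between its one-sided slopes at $y$.
2. Run the method from $0$, numbering rounds from $0$. Answer the very first query with value $-1$ and slope $1$. Answer every later query $y$ with value $\phi(y)$ and slope $\sigma(y)$. Then the first query of round $1$ is $X$, every other query is at distance more than $10$ from $X$, and all queries from round $R-1$ onward equal $0$.

*Proof.* We write $a\gtrsim b$ if $a/b$ is bounded below, for large $K$, by a positive constant that depends only on the method.

*Constants.* Suppose that $\phi(0)=0$ and all slopes lie in $[K,(1+\eta)K]$, with $\eta\le1$. In a step answered by $(\phi,\sigma)$, we have $d_i=\theta_iy_i$, where $\theta_i$ and $M_i$ lie in $[(1+\eta)^{-1},1+\eta]$. Each $y_i$ is then $y_0$ times a polynomial in these numbers. By exactness, the polynomial for the output vanishes when they all equal $1$. So we can fix $C\ge1$ and $\eta>0$, depending only on the method, such that every such step satisfies

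$$
|y_i|\le C|y_0|\quad(i<\ell),\qquad |y_\ell|\le\frac{|y_0|}{2C}. \tag{6}
$$

For the first step, let $\mathcal P$ consist of the polynomials $p_i-p_j$, $0\le j<i\le\ell$, with $d_0=-1$ substituted. They are nonzero, because the $p_i$ are distinct and are linear and homogeneous in $d_0,d_1,\dots$. Since $\ell\ge2$, irredundancy also shows that each $p_\ell-p_j$ is nonconstant. With $c$ from Lemma 2, put $\varepsilon=\frac c2\min_{p\in\mathcal P}|a_p|$. This number does not depend on $K$.

*Initial function.* Start with the odd function $\phi$ of slope $K$ on $[-\varepsilon,\varepsilon]$ and slope $(1+\eta)K$ outside. Its nodes are $\pm\varepsilon$, with reported slope $(1+\eta/2)K$.

We insert as a node every query after the very first, up to the end of the first step of round $1$. For negative queries, Lemma 3 is applied to $-\phi(-\,\cdot)$. The number of insertions is bounded, so the margin remains $\gtrsim K$. The slopes remain in $[K,(1+\eta)K]$, and earlier answers never change. Thus a query outside $[-\varepsilon,\varepsilon]$, at distance $\Delta$ from the nodes, has a value interval of length $\gtrsim K\Delta$ and a slope interval of length $\gtrsim K$.

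Call a point *isolated* if its distance from $0$ and from all nodes inserted so far is $\gtrsim K$.

*Amplification.* In the first step $J=1$, so $d_i$ and $M_i$ are the value and the reported slope at $y_i$. Choose them by the rule of Lemma 2 for $\mathcal P$.

Suppose that the intervals at $y_1,\dots,y_{i-1}$ have lengths $\gtrsim K$, hence at least $1$ for large $K$. Then $|y_i-y_j|\ge2\varepsilon$ for all $j<i$, including $j=0$, where $y_0=0$. So $y_i$ lies outside $[-\varepsilon,\varepsilon]$ at distance at least $\varepsilon$ from the nodes, and its intervals also have lengths $\gtrsim K$. By induction this holds for $y_1,\dots,y_{\ell-1}$. Since each $p_\ell-p_j$ is nonconstant, Lemma 2 gives $|y_\ell-y_j|\gtrsim K$ for all $j<\ell$. The output is isolated.

*Transport.* Consider any subsequent step that starts at an isolated point $y_0$. Fix an admissible reported slope $J\in[K,2K]$ there. At an isolated query $y_j$, the variable $d_j$ ranges over an interval of length $\gtrsim K$. For $j\ge1$, the variable $M_j$ ranges over an interval of length $\gtrsim1$.

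Apply Lemma 2 to this step's polynomials $p_i-p_j$ for $j<i$, together with $y_0-t+p_i$ for $i\ge1$, where $t$ is $0$ or a node from before the step. Their number, degrees and leading coefficients do not depend on $K$. Each leading monomial contains exactly one factor from $d_0,\dots,d_{i-1}$. By induction on $i$, every $y_i$ is isolated, including the output.

*Return to rest.* It follows that the first query $X$ of round $1$ is at distance $\gtrsim K$ from all earlier queries and from the other queries of its own step. Fix $K$ so that these distances exceed $20$. In particular, $|X|>20$. Stop modifying $\phi$, and put $\sigma=\phi'$ away from the nodes.

By (6), every query in a later step has absolute value at most $|X|/2$, so it is more than $10$ away from $X$. The iterates also tend to $0$. Once $C|y_0|<\varepsilon$, a step sees only the function $Ky$ and outputs $0$ by exactness. All later queries are $0$. ∎

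### B. Embedding the Pulse in an MDP

We will pass between action values, state values and differences of state values. The next lemma justifies this.

**Lemma 4 (equivariance).** Suppose that $\tilde F(b+\Lambda x)=\Lambda F(x)$ for a linear map $\Lambda$, and that both maps have invertible Jacobians at the relevant queries. Then the run for $\tilde F$ from $b+\Lambda x$ is the image of the run for $F$ from $x$. Multiplying $F$ by a nonzero constant does not change a run.

*Proof.* Differentiation gives $\tilde F'\Lambda=\Lambda F'$ at corresponding points. Hence $\tilde d_i=\Lambda d_i$ and $\tilde M_i\Lambda=\Lambda M_i$, and the first claim follows from (3) by induction. A constant factor cancels in $d_i$ and $M_i$. ∎

**Theorem 2 (order barrier).** Consider a frozen-Jacobian method in which at least one step is not RPI. There are $\gamma_0<1$ and integers $n,m$ with the following property. For every $\gamma\in[\gamma_0,1)$, every regularizer on $\Delta_m$ and every $\lambda>0$, there are an MDP with $n$ states and $m$ actions and a nonempty open set of initial points from which the iterates do not converge. The failure persists under small perturbations of the rewards and transition probabilities.

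Consequently, RPI is the only frozen-Jacobian method that converges globally on all regularized MDPs.

*Proof.* Take the objects of Proposition 1, and call the run described there the *pulse*. We work at $\lambda=0$ until the last paragraph.

*Step 1: a ring of pulses.* Let $y^{t,i}$ be query number $i\ge0$ of round $t$ of the pulse, for $0\le t<R$. Read $t$ and $k$ modulo $R$, and define $x^{t,i}\in\mathbb R^R$ by

$$
x^{t,i}_k=y^{t-k,i}.
$$

Let $\mathcal A$ be the finite set of these points. Define

$$
\begin{aligned}
h_k^+(x)&=\max\{x_k-\phi(x_k),0\}+\max\{1,\ |x_{k-1}-X|/10\},\\
h_k^-(x)&=\max\{\phi(x_k)-x_k,0\}+|x_{k-1}-X|/10 .
\end{aligned}
$$

Both functions are convex. In the variable $x_k$, the slopes of $h_k^+$ lie in $[-2K,0]$ and those of $h_k^-$ lie in $[0,2K]$. Also,

$$
x_k-h_k^+(x)+h_k^-(x)=\phi(x_k)-\max\{0,\ 1-|x_{k-1}-X|/10\}. \tag{7}
$$

We select subgradients of $h_k^\pm$ at each $a\in\mathcal A$. By Proposition 1, there are two cases.

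- If $a_{k-1}=X$, then coordinate $k$ is at the very first query of the pulse. So $a_k=0$, and (7) equals $-1$. Select the zero subgradient for both functions.
- Otherwise $|a_{k-1}-X|>10$, coordinate $k$ is at a later query, and (7) equals $\phi(a_k)$. The second terms of $h_k^\pm$ agree near $a$. Select subgradients such that the one for $h_k^-$ minus the one for $h_k^+$ is $\sigma(a_k)-1$ times the $k$th unit vector. When $a_k=0$, use the $x_k$-slopes $K-1$ and $0$, respectively.

Add $\tau\|x\|_2^2$ to every $h_k^\pm$, where $\tau>0$ is small, and add $2\tau a$ to the selected subgradients. Let $L^\pm_{k,a}$ be the resulting affine supporting function at $a$. By strict convexity,

$$
L^\pm_{k,a}(a)>L^\pm_{k,b}(a)\qquad\text{for all } b\in\mathcal A\setminus\{a\}. \tag{8}
$$

Define

$$
G_k(x)=x_k-\max_{b\in\mathcal A}L^+_{k,b}(x)+\max_{b\in\mathcal A}L^-_{k,b}(x).
$$

Near each $a\in\mathcal A$, the terms in $\tau$ cancel and $G_k$ is an affine function of $x_k$ alone. Its value and slope at $a$ are exactly the answers given in the pulse. The pulse ends at $0$, where it began, so the points $x^{t,i}$ form a periodic run of the method on $G$.

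*Step 2: the MDP.* The states are the $2R$ pairs $(k,\pm)$, and the action set is $\mathcal A$. For a state-value vector $v$, put

$$
(\delta v)_k=v(k,+)-v(k,-),\qquad w_k(v)=\frac{v(k-1,+)+v(k-1,-)}4+\frac1{4R}\sum_sv(s).
$$

Let $\kappa=1/(4K)$ and $\gamma_0=1-\kappa/2$. For $\gamma\in[\gamma_0,1)$, define $r$ and $P$ by specifying the affine map $Q(v)=r+\gamma Pv$:

$$
Q(v)\big((k,\pm),a\big)=(1-\kappa)\,v(k,\pm)+(\gamma-1+\kappa)\,w_k(v)+\kappa L^\pm_{k,a}(\delta v). \tag{9}
$$

The coefficients of $v$ sum to $\gamma$. We check that they are positive when $\tau=0$. The second term gives positive weight to every state, and weight at least $\kappa/8$ to each of $(k-1,\pm)$. The third term removes at most $\kappa/10$ from these two states. It also moves weight at most $2K\kappa=1/2$ from $(k,\pm)$ to $(k,\mp)$, while $1-\kappa\ge3/4$. So all coefficients are positive, and they remain positive for small $\tau$. Thus $P$ is a transition matrix.

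Let $W(v)(s)=\max_aQ(v)(s,a)-v(s)$. From the definition of $Q$ and from (9),

$$
F_0(Q(v))=\gamma P\,W(v),\qquad \delta W(v)=-\kappa\,G(\delta v). \tag{10}
$$

Let $x^\circ$ be a point of the periodic run at which the original, unrotated list of steps begins. Suppose that $\delta v=x^\circ$. By (10) and Lemma 4, the run from $Q(v)$ consists of points $Q(v')$ for which $\delta v'$ follows the periodic run. By (8), all its queries are regular: the unique maximizing action at every state is $\delta v'\in\mathcal A$.

*Step 3: the orbit attracts.* Start from any $q$ close enough to $Q(v)$ that, for $3R$ rounds, the queries have the same maximizers as those of the run from $Q(v)$. The perturbation disappears in three phases.

(a) Modulo the range of $P$, we have $F_0(q)=r-q$. Apply Lemma 4 to the quotient map. By exactness, the first output lies in the range of $Q$. It can be written as $Q(v')$ with $v'$ close to its unperturbed value, so (10) applies from then on.

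(b) Near $\mathcal A$, the coordinates of $G$ are decoupled. During the next $R$ rounds, each coordinate passes through a step of round $R-1$ of the pulse. There it sees the function $Kx_k$ and is sent exactly to $0$. Afterward, $\delta v'$ coincides with the periodic run.

(c) For $z\in\ker\delta$, (9) gives $W(v'+z)=W(v')+Ez$, where $E$ is a fixed linear map of $\ker\delta$ into itself. Every Jacobian of $W$ restricts to $E$ on $\ker\delta$, so every $M_i$ restricts to the identity. Adding $z$ to the start of a step therefore changes its stages by the run from $z$ for the function $y\mapsto y$. By exactness, the output is unchanged. After one more step, the iterate thus depends only on $\delta v'$.

Let $\Phi$ consist of $3R$ rounds. We have shown that $\Phi$ takes one and the same value $q^\circ$ near every point $Q(v)$ with $\delta v=x^\circ$. By periodicity, $q^\circ$ is itself such a point. Hence $\Phi\equiv q^\circ$ near $q^\circ$.

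*Step 4: smoothing.* The point $x^{t,0}$ has the entry $X$ in coordinate $t-1$ only. So the run from $q^\circ$ contains iterates with different unique maximizers, and these iterates are distinct. Apply Lemma 1 with $\rho$ less than a third of the distance between two of them. For small $\lambda$, every run from $U$ visits two separated balls infinitely often and cannot converge. The same holds after small perturbations of $r$ and $P$. Rescaling the rewards gives the result for every $\lambda>0$. Finally, RPI converges globally by (2), since $F(\mathcal N(q))\ge0$ for all $q$. ∎

**Remark 2 (scope).** The schedule "one T-RPI step followed by $j$ RPI steps" fails for every fixed $j$. The threshold $\gamma_0$ and the size of the MDP depend on the method, and the rewards may be large relative to $\lambda$. The theorem does not cover coefficients that depend on $\gamma$, nonpolynomial coefficient rules, or steps that combine several factorizations in one formula.

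**Comparison with Prior Art.** Extraneous fixed points and chaotic orbits of particular higher-order iterations are known for scalar equations [11], [12]. McMullen [13] proved that no purely iterative rational algorithm is generally convergent for complex polynomials of degree at least four. In these settings Newton's method can fail as well, as it can for Markov games [14]. Theorem 2 concerns a class of equations on which Newton's method always succeeds, and separates it from every other frozen-Jacobian method. To our knowledge, no such characterization was known. It resembles the order barriers of Godunov [15] and Dahlquist [16], in which an unconditional stability property limits the order of a linear scheme.

The positive results for Riccati equations [9] belong to the theory of monotone iterations [17] and use Jacobians that are ordered along the iteration. Bellman Jacobians all have the same row sums, so two of them are entrywise comparable only if they are equal.

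In reinforcement learning, the unregularized correction $y\mapsto y-J^{-1}F(y)$ is the off-policy control operator of Harutyunyan et al. [18] with trace parameter one. Their contraction bound then requires $\gamma<1/3$. It is a sufficient condition for one operator and gives no impossibility result.

## V. Algorithm Design

By Theorem 2, a globally convergent acceleration must use an operation outside (3). Componentwise minima and maxima are enough. Fix $\ell\ge2$, put $y_0=q_k$, and compute

$$
\begin{aligned}
y_{i+1}&=y_i-F'(q_k)^{-1}F(y_i),\qquad i=0,\dots,\ell-1,\\
q_{k+1}&=\max\Big\{y_1,\ \ y_\ell+\frac{\min F(y_\ell)}{1-\gamma}\mathbf 1\Big\}.
\end{aligned} \tag{11}
$$

The maximum is componentwise, and its second argument is MacQueen's lower bound on $q_*$ [19]. An iteration uses one factorization, $\ell$ solves and $\ell+1$ Bellman backups. For $\ell=2$, this is the cost of T-RPI plus one backup.

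**Theorem 3 (global convergence with order $\ell+1$).** Let $q_0$ be arbitrary and $e_k=\|q_*-q_k\|_\infty$. For every $k\ge1$, the iterates of (11) satisfy

$$
q_k\le\mathcal N(q_k)\le q_{k+1}\le q_*,\qquad e_{k+1}\le\gamma e_k .
$$

In particular, the values of their greedy policies are nondecreasing. Put $\chi=\frac{\gamma}{(1-\gamma)\lambda\mu}$. If $k\ge1$ and $\chi e_k\le1$, then

$$
e_{k+1}\le\frac16\Big(\frac34\chi\Big)^{\ell}e_k^{\ell+1}. \tag{12}
$$

*Proof.* Write $\underline y=y+\frac{\min F(y)}{1-\gamma}\mathbf 1$. Since $F(y+t\mathbf 1)=F(y)-(1-\gamma)t\mathbf 1$, we have $F(\underline y)\ge0$. Shifting by $\max F(y)/(1-\gamma)$ instead gives a nonpositive residual. By (2),

$$
0\le q_*-\underline y\le\frac{\operatorname{sp}(F(y))}{1-\gamma}\mathbf 1. \tag{13}
$$

Both arguments of the maximum in (11) have nonnegative residuals. Since $B$ is monotone, $F(q_{k+1})\ge0$ for all $k\ge0$. The global claims now follow from (2) and $q_{k+1}\ge y_1=\mathcal N(q_k)$.

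For the local bound, note that $F'$ is invariant under constant shifts and that the rows of $F'(x)-F'(x')$ sum to zero. Centering $x-x'$ and $d$, we obtain from (1)

$$
\|(F'(x)-F'(x'))d\|_\infty\le\frac{\gamma}{4\lambda\mu}\operatorname{sp}(x-x')\operatorname{sp}(d). \tag{14}
$$

Let $s_i=\operatorname{sp}(F(y_i))/(1-\gamma)$ and $\theta=\frac34\chi e_k\le\frac34$. We have $\operatorname{sp}(y_{i+1}-y_i)\le s_i$ and

$$
F(y_{i+1})=\int_0^1\big(F'(y_i+t(y_{i+1}-y_i))-F'(y_0)\big)(y_{i+1}-y_i)\,dt. \tag{15}
$$

Since $0\le y_1-y_0\le e_k\mathbf 1$ and $F(y_1)\ge0$, (14) and (15) give $s_1\le\chi e_k^2/8=\theta e_k/6$.

Suppose that $s_j\le\theta^je_k/6$ for $1\le j\le i$. Then, for $j\le i+1$,

$$
\operatorname{sp}(y_j-y_0)\le e_k+\frac{e_k}6\cdot\frac{\theta}{1-\theta}\le\frac32e_k .
$$

Using (14), (15) and $\operatorname{sp}(\cdot)\le2\|\cdot\|_\infty$, we get $s_{i+1}\le\frac\chi2\cdot\frac32e_k\,s_i=\theta s_i$. Therefore $s_\ell\le\theta^\ell e_k/6$, and (13) gives (12). ∎

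**Comparison with Prior Art.** For T-RPI, Li et al. [3] prove $e_{k+1}\le\frac94\chi^2e_k^3$ when $\chi e_k\le\frac23$. For $\ell=2$ and $k\ge1$, (12) gives $e_{k+1}\le\frac3{32}\chi^2e_k^3$ when $\chi e_k\le1$, and every run reaches this region. The smaller constant comes from using spans and one-sided errors.

Other accelerated Bellman solvers obtain global convergence through a value-iteration fallback [20], or through a line search with an adaptive inner loop [21]. Update (11) has a fixed cost and no acceptance test. It is componentwise at least as accurate as the RPI step from the same point.

## VI. Numerical Example

This example can be checked by hand. As in the experiments of [3], we use Shannon entropy, $\lambda=0.5$, $\gamma=0.95$, rewards in $[-1,1]$ and $q_0=0$.

There are two states and three actions. At $z$, every action stays with reward $1$. At $s$, two actions stay with reward $-1$, and the third leaves for $z$ with reward $1$. The optimal value at $s$ is at most that at $z$. So the optimal policy leaves with probability at least $1/(1+2e^{-4})>0.96$.

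All iterates of T-RPI treat identical actions equally. Let the current greedy policy leave $s$ with probability $\alpha$. Put $h=1/(1-\gamma(1-\alpha))$, and let $D$ be this policy's regularized value at $z$ minus its value at $s$. Then $D\ge2(1-\alpha)h$. The vector $g$ in (5) satisfies $g(z)=0$ and $g(s)\ge D-\lambda\ln3\ge D-0.55$. By (4),

$$
q^+(s,\text{stay})-q^+(s,\text{leave})=-2+\gamma\big(hg(s)-D\big)\ge-2+0.95\big((h-1)D-0.55h\big).
$$

At $q_0=0$ we have $\alpha=1/3$, $h=30/11$ and $D=40/11$. The difference exceeds $2.5$, so the next leaving probability is below $1/(1+2e^5)<0.01$.

Whenever $\alpha\le0.01$, we have $16\le h\le20$ and $D\ge31$. The difference then exceeds $400$. Hence, for every $k\ge2$, the greedy policy of T-RPI leaves $s$ with probability below $e^{-800}$. On the same problem, RPI and (11) converge to the optimal policy.

## VII. Conclusion

Among frozen-Jacobian methods, global convergence on regularized MDPs characterizes policy iteration. Every other formula in the class fails on an open set of problems and initial points, and T-RPI already fails with two states whenever $\gamma>1/2$. A componentwise correction restores monotone global convergence at any order, at the cost of one Bellman backup. It remains open whether a fixed formula that combines $j$ factorizations within one step can be globally convergent with order greater than $2^j$.
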